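# A Local Johnson–Lindenstrauss Lemma and Curvature-Preserving Dimension Reduction for Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections and Random Fourier Features embed a manifold in a dimension that grows with its volume, just as the Johnson–Lindenstrauss lemma pays for the number of points. We show that this cost disappears if only local geometry must be kept and the map may depend on the data.

For any finite set of unit vectors and any graph of maximum degree $\Delta\ge1$ on them, $O(\varepsilon^{-2}\log 2\Delta)$ dimensions suffice to preserve the inner product on every edge up to an additive $\varepsilon$.

The same method shows that every closed smooth $d$-manifold immersed in a Hilbert space with curvature at most $1/\tau$ has an immersion in dimension $(d/\varepsilon)^{O(1)}$ that preserves geodesic distances up to a factor $1\pm\varepsilon$ and has curvature at most $(1+\varepsilon)/\tau$. The dimension depends on nothing but $d$ and $\varepsilon$. For Gaussian kernels of bandwidth at most the reach, this gives relative error for all pairs within a fixed number of bandwidths along the manifold.

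Finally, the reach of a Euclidean submanifold can be kept up to a factor $1-\varepsilon$ in dimension $O(\varepsilon^{-2}\rho\log(\rho/\varepsilon))$, where $\rho\ge d$ is the growth exponent of its geodesic balls. To keep both lengths and reach, every manifold needs $\Omega(\rho)$ dimensions, and some surfaces need $\Omega(\rho\log\rho)$.

**Keywords:** dimensionality reduction, local embeddings, kernel methods, curvature, reach

## 1 Introduction

Many methods of data analysis use only relations between nearby points. Spectral methods work with a sparse neighbourhood graph, a Gaussian kernel is negligible beyond a few bandwidths, and manifold reconstruction is governed by curvature and reach.

The standard tools of dimension reduction nevertheless charge for the whole data set. The Johnson–Lindenstrauss lemma [JL84] uses $O(\varepsilon^{-2}\log n)$ dimensions for $n$ points, and its versions for manifolds pay for the logarithm of the volume. Dutta and Dutta [DD26] asked for an embedding of Gaussian kernel distances on a $d$-manifold $\mathcal M\subset\mathbb R^N$ whose dimension depends only on $d$, $\varepsilon$ and $\mathcal M$. Their bound for Random Fourier Features (RFF) is roughly $d^2\varepsilon^{-2}\log N$ plus a volume term.

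If all pairs must be preserved, dependence on $\mathcal M$ is unavoidable. At bandwidth $\sigma$, a circle of radius $R\sigma$ contains on the order of $R$ points whose mutual kernel distances lie in $[1,\sqrt2]$, so it needs $\Omega(\log R)$ dimensions. This obstruction involves only distant pairs, which suggests the following question.

**Problem.** Suppose that only the local geometry of $\mathcal M$ must be kept: distances between nearby points, lengths of curves, and the bound on curvature. Can the target dimension depend on $d$ and $\varepsilon$ alone?

We show that it can. The main step is a form of the Johnson–Lindenstrauss lemma in which the size of a neighbourhood replaces the size of the data set.

### 1.1 Preliminaries and Related Work

The Gaussian kernel is $K_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}$, and its kernel distance is $D_{K_\sigma}=\sqrt{2-2K_\sigma}$. RFF were introduced in [RR07]. Relative error bounds for them were studied for balls in [CP17] and for manifolds in [DD26, SM27]. We use none of these bounds.

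**Manifolds.** Random linear projections of manifolds are analysed in [BW09, Cla08, EW15]. Eftekhari and Wakin [EW17] bound the reach of a linear image, with a loss that depends on the singular values of the map. Verma [Ver13] preserves geodesic distances by a nonlinear map, in a dimension that depends on the volume. The Nash–Kuiper theorem preserves them in dimension $2d+1$, but gives no control of curvature.

The closest result on reach is due to Petrunin [Pet24]. He shows that a Riemannian manifold of bounded geometry embeds isometrically in some Euclidean space with positive reach exactly when it has uniformly polynomial growth. His proof builds on the theorem of Krauthgamer and Lee [KL07] for graphs. Our concern is to keep a *given* value of the reach, in nearly the least possible dimension.

**Local dimension reduction.** Local embeddings were introduced in [ABN07]. Schechtman and Shraibman [SS09] showed that preserving a few distances per point with relative error can be as hard as preserving all of them. Bartal, Recht and Schulman [BRS11] obtain a dimension logarithmic in $k$ for pairs that are closer, by a factor of about $\log k$, than the $k$th nearest neighbour. That condition is restrictive when balls grow exponentially.

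Jain and Tu [JT26] prove a logarithmic lower bound for graphs of degree three, using point sets whose aspect ratio grows with $n$. They ask whether a dimension depending only on $\varepsilon$, the degree $\Delta$ and the aspect ratio $\Phi$ suffices. Corollary 1.5 shows that such a dimension suffices to preserve all edge lengths.

### 1.2 Our Contributions

Throughout, $0<\varepsilon<1/2$, and $C,c>0$ are absolute constants that may change between occurrences. Manifolds are smooth, closed and connected, of dimension $d\ge1$.

**Theorem 1.1 (Local Johnson–Lindenstrauss lemma).** *Let $(V,E)$ be a finite graph of maximum degree $\Delta$. Let each vertex $x$ carry a set $T_x$ of at most $m$ vectors in $\mathbb R^N$, where $m\ge1$. If*
$$t\ge 900\,\varepsilon^{-2}\log(2m+2\Delta),$$
*then there are $t\times N$ matrices $(A_x)_{x\in V}$ such that*
$$(1-\varepsilon)|z|^2\le|A_xz|^2\le(1+\varepsilon)|z|^2\quad(z\in T_x),\qquad \|A_x-A_y\|_F\le\varepsilon\quad(xy\in E).$$

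The bound involves neither $|V|$ nor $N$. The proof is a randomized algorithm with polynomially many steps.

An immersion $f$ of $\mathcal M$ into a real Hilbert space $\mathcal H$ induces a Riemannian metric, whose geodesic distance we denote by $\operatorname{dist}$. The *curvature* $\operatorname{curv}(f)$ is the largest acceleration in $\mathcal H$ of a unit-speed geodesic. A submanifold of reach at least $\tau$ has curvature at most $1/\tau$.

**Theorem 1.2 (Dimension independent of the manifold).** *Let $f:\mathcal M\to\mathcal H$ be a smooth immersion with $\operatorname{curv}(f)\le1/\tau$, and let $L\ge1$. If $t\ge(dL/\varepsilon)^C$, there is a $C^2$ immersion $F:\mathcal M\to\mathbb R^t$ such that:*

*(i) $(1-\varepsilon)|v|\le|dF(v)|\le(1+\varepsilon)|v|$ for every tangent vector $v$;*

*(ii) $\operatorname{curv}(F)\le(1+\varepsilon)/\tau$;*

*(iii) whenever $\operatorname{dist}(x,y)\le L\tau$,*
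$$\big||F(x)-F(y)|-|f(x)-f(y)|\big|\le\varepsilon\big(|f(x)-f(y)|+\min\{\operatorname{dist}(x,y),\tau\}\big).$$

*If $f(\mathcal M)$ lies in a ball of radius $r\le L\tau$, then $F(\mathcal M)$ can be taken to lie in a ball of radius $(1+\varepsilon)r$.*

For a submanifold of reach at least $\tau$, part (iii) is a relative error of at most $3\varepsilon$. No bound on higher derivatives of $f$ is assumed. We have not optimized the exponent $C$, and we do not know whether linear dependence on $d$ is possible.

Reach also measures how closely distant sheets approach each other, so keeping it requires room. Define the *growth exponent* $\rho=\rho(\mathcal M,\tau)$ as the least $\rho\ge d$ such that, for all $R\ge2$, every geodesic ball of radius $R\tau$ contains at most $R^\rho$ points at pairwise geodesic distance at least $\tau$.

**Theorem 1.3 (Preserving the reach).** *Let $\mathcal M\subset\mathbb R^N$ have reach at least $\tau$, and let $f$ be the inclusion.*

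*(a) If $L\ge1$ and $t\ge C\varepsilon^{-2}\rho\log(\rho L/\varepsilon)$, there is a $C^2$ embedding $F:\mathcal M\to\mathbb R^t$ satisfying (i)–(iii) with $\operatorname{rch}(F(\mathcal M))\ge(1-\varepsilon)\tau$.*

*(b) Every $C^2$ embedding $F:\mathcal M\to\mathbb R^t$ with $|v|/2\le|dF(v)|\le2|v|$ and reach at least $\tau/2$ has $t\ge\rho/5$.*

*(c) There are surfaces with arbitrarily large $\rho$ for which every embedding as in (b) has $t\ge c\rho\log\rho$.*

**Remark 1.4 (Linear maps and RFF do not suffice).** Take a closed embedded curve in $\mathbb R^N$, $N\ge3$, whose unit tangents are $1/10$-dense in the sphere. Suppose that a matrix $A$ satisfies $1/2\le|Av|\le3/2$ on these tangents. Then $\|A\|\le5/3$, so $|Aw|\ge1/3$ for every unit vector $w$, and $A$ has rank $N$.

An RFF map $\phi$ with $t$ frequencies satisfies $|d\phi(v)|=|Av|$ for a fixed $t\times N$ matrix $A$. Thus both kinds of map need $t\ge N$ to satisfy (i) on this curve. The dimension in Theorem 1.2 does not depend on $N$.

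### 1.3 Proof Ideas

A single random matrix fails somewhere on a large enough graph. The Lovász local lemma does not repair this, since all failure events depend on that one matrix. Independent matrices would have to be joined by a slowly varying partition of unity, and an expander has no such partition with small pieces.

We instead build every $A_x$ by a random walk, and drive all the walks with the *same* noise. Each vertex records its own errors in an exponential potential. At each step it deletes from the noise the one direction in which this potential changes to first order. The potential then grows only through quadratic terms, and these become deterministic as the step size tends to zero. A union bound over the graph therefore costs more steps but no more dimensions.

The error on an edge depends on the moves of both endpoints. We split it into two accounts, each recording the moves of one endpoint. Every potential is then controlled by its own vertex, so one deleted direction per vertex is enough.

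Constrained random walks come from discrepancy theory [Ban10, LM15], as do hyperbolic cosine potentials [Spe77] and steps orthogonal to the gradient of such a potential [LRR17]. What we add is the family of coupled walks with split accounts.

For manifolds we apply Theorem 1.1 on a fine net and then mollify. The test vectors include the first and second derivatives of the mollified manifold, which is how the curvature bound survives. As in [GK15, BRS11], a Gaussian feature map first makes the data bounded. To keep the reach, we append coordinates that separate distant points, adapting the multiscale argument of [KL07].

### 1.4 Applications

**Sparse similarity graphs.** Part (a) below applies to the feature vectors of any normalized kernel.

**Corollary 1.5.** *Let $(u_x)_{x\in V}$ be vectors in a Hilbert space, and let $(V,E)$ be a finite graph of maximum degree $\Delta\ge1$.*

*(a) If all $|u_x|\le1$, there are $v_x\in\mathbb R^t$, with $t=O(\varepsilon^{-2}\log2\Delta)$, such that $|\langle v_x,v_y\rangle-\langle u_x,u_y\rangle|\le\varepsilon$ whenever $x=y$ or $xy\in E$.*

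*(b) If all edge lengths $|u_x-u_y|$ lie in $[1,\Phi]$, they can be preserved up to a factor $1\pm\varepsilon$ in dimension $O(\Phi^2\varepsilon^{-3}\log2\Delta)$. If the whole set also has diameter at most $\Phi$, then $O(\Phi^2\varepsilon^{-2}\log2\Delta)$ suffices.*

For $\varepsilon\ge\Delta^{-0.49}$, the bound in (a) is optimal already for the complete graph [LN17, AK17].

**Gaussian kernels.** For nearby pairs, neither the volume nor the ambient dimension needs to appear.

**Corollary 1.6.** *Let $\mathcal M\subset\mathbb R^N$ have reach at least $\tau$, and let $0<\sigma\le\tau$ and $L\ge1$. Call a pair $x,y$ near if $\operatorname{dist}(x,y)\le L\sigma$.*

*(a) For $t=O(\varepsilon^{-2}d(L+\log\frac1\varepsilon))$, some $F:\mathcal M\to\mathbb R^t$ satisfies $|\langle F(x),F(y)\rangle-K_\sigma(x,y)|\le\varepsilon$ on all near pairs.*

*(b) For $t\ge(dL/\varepsilon)^C$, some $C^2$ immersion $F:\mathcal M\to\mathbb R^t$ satisfies $|F(x)-F(y)|=(1\pm\varepsilon)D_{K_\sigma}(x,y)$ on all near pairs, and $\operatorname{curv}(F)\le(1+\varepsilon)\sqrt{3+\sigma^2/\tau^2}$.*

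**Immersions in a ball.** Gromov's invariant $\mathcal C_N(X)$ is the infimal curvature of smooth immersions of $X$ in the unit ball of $\mathbb R^N$ [Gro22, CL26]. It converges as $N\to\infty$ at a rate that does not depend on the topology of $X$.

**Corollary 1.7.** *If $X$ is a $d$-manifold and $N\ge(d/\varepsilon)^C$, then $\mathcal C_N(X)\le\inf_{N'}\mathcal C_{N'}(X)+\varepsilon$.*

### 1.5 Roadmap

Section 2 collects standard facts, and Section 3 proves Theorem 1.1. Section 4 passes from a net to the manifold. Sections 5 and 6 prove Theorems 1.2 and 1.3, and Section 7 proves the corollaries.

## 2 Background and Preliminaries

### 2.1 Probabilistic tools

We use the symmetric Lovász local lemma. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $b$ of the events, counting itself. If $epb\le1$, then with positive probability none occurs.

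For $X\sim\mathcal N(0,I_k/k)$, $s\ge2$ and $y\in\mathbb R^k$, the standard tail and density bounds give
$$\mathbb P(|X|>s)\le(C/s)^k,\qquad \mathbb P(|X-y|\le1/s)\le(C/s)^k.\tag{2.1}$$

### 2.2 The Gaussian feature map

For a standard Gaussian vector $\omega$, put $\psi(z)=e^{i\langle\omega,z\rangle}$. We view this as an element of $L^2$ with its real inner product. Then $|\psi(z)|=1$ and $\langle\psi(z),\psi(z')\rangle=K_1(z,z')$.

The differential $d\psi_z$ is a linear isometry. Since $\mathbb E\langle\omega,w\rangle^4=3|w|^4$,
$$|\psi(z+w)-\psi(z)-d\psi_z(w)|\le|w|^2.\tag{2.2}$$

### 2.3 Manifold geometry

The *reach* of a closed set $X\subset\mathbb R^N$ is the supremum of the $r$ such that every point within distance $r$ of $X$ has a unique nearest point in $X$. By [BLW19, Theorem 1], $\operatorname{rch}(X)\ge r$ if and only if
$$|x-y|\ge2r\sin\min\Big\{\frac{\operatorname{dist}(x,y)}{2r},\frac\pi2\Big\}\qquad\text{for all }x,y\in X.\tag{2.3}$$

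**Lemma 2.1.** *Let $F$ be a $C^2$ immersion in Euclidean space with $\operatorname{curv}(F)\le1/r$. Then (2.3) holds for the images of all pairs at induced distance at most $\pi r$. If the images of all other pairs are at least $2r$ apart, then $F$ is an embedding of reach at least $r$.*

*Proof.* Let $\gamma$ be the image of a unit-speed geodesic of length $\ell\le\pi r$. The angle between $\gamma'(s)$ and $\gamma'(\ell/2)$ is at most $|s-\ell/2|/r$. Integrating its cosine gives $|\gamma(\ell)-\gamma(0)|\ge2r\sin(\ell/2r)$. The second claim follows from (2.3). ∎

We identify tangent vectors with their images under $df$. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$, and let $B(x,r)$ be the closed geodesic ball.

**Lemma 2.2.** *Suppose that $\operatorname{curv}(f)\le1$.*

*(a) Parallel transport along a curve of length $r$ moves a unit vector by at most $r$. If $\operatorname{dist}(x,y)=r$, then $\|\Pi_x-\Pi_y\|\le r$ and $|f(x)-f(y)|\ge r-r^2/2$.*

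*(b) The map $y\mapsto u=\Pi_x(f(y)-f(x))$ is injective on $B(x,1/10)$ and covers the disc $|u|\le1/20$. On that disc $f(y)=f(x)+u+\varphi(u)$, where $\varphi(u)\perp T_x\mathcal M$ and*
$$|\varphi(u)|\le C|u|^2,\qquad\|d\varphi(u)\|\le C|u|,\qquad|\partial_v^2\varphi(u)|\le1+C|u|\quad(|v|=1).$$

*(c) For $R\ge1\ge\eta$, an $\eta$-separated subset of a ball of radius $R$ has at most $(e^{CR}/\eta)^d$ points.*

*Proof.* By polarization, the second fundamental form satisfies $|\mathrm{II}(v,w)|\le|v||w|$. This bounds the derivatives of parallel fields and of $\Pi_x$. Together with Taylor's formula along a geodesic, it gives (a).

For $y,z\in B(x,1/10)$ at distance $r\le1/5$, the same estimates give
$$|\Pi_x(f(z)-f(y))|\ge0.9r-r^2/2\ge0.8r.$$
So the projection is injective and a local diffeomorphism. It sends the boundary of the ball outside the disc, and therefore covers the disc.

The first two bounds on $\varphi$ follow from (a). For the third, the component of $\partial_v^2\varphi$ normal to $\mathcal M$ is $\mathrm{II}(w,w)$ with $w=v+d\varphi(v)$. Its tangential component is at most $C|u|$ times its length, and at most one tenth of it.

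The Gauss equation bounds the sectional curvature below by $-2$. Part (c) is then the Bishop–Gromov packing bound. ∎

## 3 The Local Johnson–Lindenstrauss Lemma

We prove Theorem 1.1. We may assume that each $T_x$ is a nonempty set of unit vectors. In this section matrices carry the Frobenius norm and inner product. Put
$$\ell=\log(2m+2\Delta),\qquad\lambda=\sqrt{\ell t}.$$

### 3.1 The coupled walks

Vertex $x$ has a real *account* $a_{x,j}$ for each index $j$ that is either a vector $z\in T_x$ or a neighbour $y$ of $x$. All matrices $A_x$ and all accounts start at zero.

We perform $S\ge\lambda^2N$ steps, where $S$ is chosen below. In each step, all vertices do the following simultaneously.

1. Form the matrices
$$B_{x,z}=\tfrac12A_xzz^{\top},\qquad B_{x,y}=(A_x-A_y)/\varepsilon.$$
Replace by zero any of them whose norm exceeds $1$. We call this a *truncation*.

2. Let $Q_x$ be the orthogonal projection of $\mathbb R^{t\times N}$ onto the span of
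$$n_x=\sum_j\sinh(\lambda a_{x,j})B_{x,j}.$$
It has rank at most one.

3. Draw one fresh matrix $g$, shared by all vertices, with independent uniform entries $\pm(tS)^{-1/2}$. Put $\xi_x=g-Q_xg$. Add $\xi_x$ to $A_x$, and add $b_{x,j}=\langle B_{x,j},\xi_x\rangle$ to $a_{x,j}$.

Expectations below are conditional on the earlier steps. We have
$$\|\xi_x\|^2\le\|g\|^2=\frac NS,\qquad\mathbb E\langle B,g\rangle^2=\frac{\|B\|^2}{tS}\quad\text{for fixed }B.\tag{3.1}$$

### 3.2 The potential has no first-order term

Let $\Psi_x=\sum_j\cosh(\lambda a_{x,j})$. For $|b|\le1$, the inequality $e^b\le1+b+b^2$ gives
$$\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a.$$
By (3.1), $|\lambda b_{x,j}|\le1$. By the choice of $Q_x$,
$$\sum_j\sinh(\lambda a_{x,j})\,b_{x,j}=\langle n_x,\xi_x\rangle=0.$$
Thus one step multiplies $\Psi_x$ by at most $1+\lambda^2Y_x$, where
$$Y_x=\sum_j\frac{\cosh(\lambda a_{x,j})}{\Psi_x}\,b_{x,j}^2.\tag{3.2}$$

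### 3.3 Concentration of the quadratic terms

**Lemma 3.1.** *For large $S$, with probability at least $1/2$, the sums over all $S$ steps satisfy*
$$\sum Y_x\le\frac2t,\qquad 1-\frac2t\le\sum|\xi_xz|^2\le1+\frac1t,\qquad\sum\|\xi_x-\xi_y\|^2\le\frac3t$$
*for all $x\in V$, $z\in T_x$ and $xy\in E$.*

*Proof.* We first compute the conditional means. Since $\|B_{x,j}\|\le1$, (3.1) gives $\mathbb EY_x\le1/(tS)$.

The $t$ matrices $e_iz^\top$ are orthonormal and $Q_x$ has rank at most one. Hence
$$\mathbb E|\xi_xz|^2=\frac1{tS}\sum_{i=1}^t\big(1-\|Q_x(e_iz^\top)\|^2\big)\in\Big[\frac{t-1}{tS},\frac1S\Big].$$
Also $\xi_x-\xi_y=(Q_y-Q_x)g$, so
$$\mathbb E\|\xi_x-\xi_y\|^2=\frac{\operatorname{tr}(Q_x-Q_y)^2}{tS}\le\frac2{tS}.$$

Every summand lies in $[0,4N/S]$. Each sum therefore differs from the sum of its conditional means by a martingale of variance at most $16N^2/S$. By Chebyshev's inequality, this difference exceeds $1/t$ in absolute value with probability at most $16N^2t^2/S$.

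There are at most $|V|(1+m+\Delta)$ sums. So it suffices to take $S\ge32N^2t^2|V|(1+m+\Delta)$. ∎

### 3.4 Proof of Theorem 1.1

Work on the event of Lemma 3.1. The summands are nonnegative, so its upper bounds also hold for partial sums. By Section 3.2, at all times
$$\tfrac12e^{\lambda|a_{x,j}|}\le\Psi_x\le(m+\Delta)e^{2\lambda^2/t}.$$
Therefore
$$|a_{x,j}|\le\frac\ell\lambda+\frac{2\lambda}t=3\sqrt{\ell/t}\le\frac\varepsilon{10}.\tag{3.3}$$

We claim that no truncation ever occurs. If none has occurred so far, expanding the squares step by step gives
$$|A_xz|^2=4a_{x,z}+\sum|\xi_xz|^2,\tag{3.4}$$
$$\|A_x-A_y\|^2=2\varepsilon(a_{x,y}+a_{y,x})+\sum\|\xi_x-\xi_y\|^2,\tag{3.5}$$
with sums over the completed steps. By (3.3), the first quantity is at most $4$, and the second is at most $0.4\varepsilon^2+3/t\le\varepsilon^2$. So the next step has no truncation either.

Thus (3.4) and (3.5) hold after the last step. They give $\|A_x-A_y\|\le\varepsilon$ and $\big||A_xz|^2-1\big|\le0.4\varepsilon+2/t\le\varepsilon$. ∎

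## 4 Lifting from a Net to the Manifold

In Sections 4–6 we rescale so that $\tau=1$. It is enough to prove the upper bounds with error $C\varepsilon$ for all sufficiently small $\varepsilon$. Put
$$h=(\varepsilon/d)^{C_0},\qquad\eta=h^4,$$
where $C_0$ is a large absolute constant. We write $K_d$ for any factor bounded by $(2d)^C$, with $C$ independent of $C_0$. We choose $C_0$ so that $K_dh\le\varepsilon^2$ for each such factor below.

For a signed measure $\nu$, write $\nu(G)=\int G\,d\nu$, and let $\|\nu\|_1$ be its total variation.

### 4.1 The mollifier

Let $k(r)=(1-r)_+^4$, a $C^3$ function. For $X\in\mathcal H$ close to $f(x)$, let $\mu_X$ be the probability measure on $B(x,1/10)$ with density proportional to $k(|X-f(y)|^2/h^2)$. By Lemma 2.2(a), it is supported in $B(x,2h)$, and it does not change if the base point $x$ is moved slightly.

For a unit tangent vector $v$ at $x$ and $j=1,2$, define
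$$\nu^j_{x,v}=\partial_v^j\mu_X\big|_{X=f(x)},$$
with derivatives taken along a straight line in $\mathcal H$. These signed measures have total mass zero.

**Lemma 4.1.** *The following estimates hold.*

*(a) $\|\nu^j_{x,v}\|_1\le K_dh^{-2}$. If $\operatorname{dist}(x,x')\le\eta$ and $|v-v'|\le2\eta$, then $\|\nu^j_{x,v}-\nu^j_{x',v'}\|_1\le K_dh$.*

*(b) $|\nu^1_{x,v}(f)-v|\le K_dh$ and $|\nu^2_{x,v}(f)|\le1+K_dh$.*

*(c) If $w\perp T_x\mathcal M$ and $|w|\le1$, then $\|\partial_w\mu_X\|_1\le K_d$ at $X=f(x)$.*

*Proof.* Translate so that $f(x)=0$, and use the coordinate $u$ of Lemma 2.2(b). For $|u|\le2h$ the volume element is $J(u)=1+O(dh^2)$. The unnormalized density of $\mu_{sv}$ and its flat model are
$$p(s,u)=k\Big(\frac{|u-sv|^2+|\varphi(u)|^2}{h^2}\Big)J(u),\qquad p_0(s,u)=k\Big(\frac{|u-sv|^2}{h^2}\Big).$$
At $s=0$ and for $0\le j\le2$, the derivative $\partial_s^j(p-p_0)$ vanishes for $|u|>h$. Elsewhere it is $O(dh^{2-j})$, because $|\varphi|^2/h^2=O(h^2)$.

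The integral $Z_0=\int p_0\,du$ does not depend on $s$. Restricting it to $|u|\le(1-\frac1{2d})h$ shows that $Z_0\ge\operatorname{vol}(B^d_h)/K_d$, where $B^d_h$ is the Euclidean $d$-ball of radius $h$. So $Z=\int p\,du$ satisfies $|\partial_s^j(Z-Z_0)|\le K_dh^{2-j}Z_0$ at $s=0$. The quotient rule gives
$$\int\Big|\partial_s^j\Big(\frac pZ-\frac{p_0}{Z_0}\Big)\Big|\,du\le K_dh^{2-j}\qquad(s=0,\ j\le2).\tag{4.1}$$

(a) In arbitrary unit directions, the $X$-derivatives of the unnormalized density of order $j\le3$ are $O(h^{-j})$ and are supported in $|u|\le h$. Hence those of $\mu_X$ have total variation at most $K_dh^{-j}$ at $X=f(x)$.

This holds at every point of $\mathcal M$. Integrating along a geodesic from $x$ to $x'$, and using multilinearity to replace $v$ by $v'$, bounds the difference by $K_d\eta h^{-3}=K_dh$.

(b) We have $|f|\le Ch$ on the support. So, by (4.1), $\nu^j_{x,v}(f)$ differs by at most $K_dh^{3-j}$ from the $j$th derivative at $s=0$ of
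$$\int(u+\varphi(u))\frac{p_0(s,u)}{Z_0}\,du=sv+\int\varphi(u+sv)\frac{p_0(0,u)}{Z_0}\,du.$$
Both claims now follow from Lemma 2.2(b).

(c) The derivative of the unnormalized density in direction $w$ is $-2k'(\cdot)\langle\varphi(u),w\rangle/h^2$, which is $O(1)$. Normalizing costs a factor $K_d$. ∎

### 4.2 Finitely many tests suffice

Let $P$ be a maximal $\eta$-separated subset of $\mathcal M$, and let $\pi:\mathcal M\to P$ be a measurable nearest-point map. For $R\ge2$, the *$R$-tests at $p\in P$* are the following measures on $P$:

- $\delta_p-\delta_q$, for $q\in P\cap B(p,R)$;
- the pushforwards $\pi_*\nu^j_{p,v}$, for $j=1,2$ and $v$ in a fixed $\eta$-net of the unit sphere of $T_p\mathcal M$ of size at most $(3/\eta)^d$.

Each test has mass zero and is supported in $B(p,R)$. Call $G:P\to\mathbb R^t$ *$R$-faithful* if every $R$-test $\nu$ satisfies
$$\big||\nu(G)|-|\nu(f)|\big|\le\varepsilon|\nu(f)|+2\eta\|\nu\|_1.\tag{4.2}$$

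**Lemma 4.2.** *If $G$ is $R$-faithful, then $F(x)=\mu_{f(x)}(G\circ\pi)$ is a $C^2$ immersion. It satisfies (i)–(iii) of Theorem 1.2 with $L=R-1$ and error $C\varepsilon$. Moreover $|F(x)-G(\pi x)|\le Ch$.*

*Proof.* Fix $x$ and put $p=\pi x$. The pair tests show that $G\circ\pi$ stays within $Ch$ of $G(p)$ on $B(p,3h)$. This proves the last claim. It also shows that
$$|\nu(G\circ\pi)|\le Ch\|\nu\|_1\tag{4.3}$$
for every measure $\nu$ of mass zero on that ball.

Let $\gamma$ be a geodesic through $x$ with unit velocity $v$, and put $w=\mathrm{II}(v,v)$. At $x$,
$$(F\circ\gamma)'=\nu^1_{x,v}(G\circ\pi),\qquad(F\circ\gamma)''=\nu^2_{x,v}(G\circ\pi)+(\partial_w\mu_X)(G\circ\pi).$$
The last term has norm at most $K_dh$, by Lemma 4.1(c) and (4.3).

Choose a net direction $v'$ at $p$ with $|v-v'|\le2\eta$. By Lemma 4.1(a) and (4.3), replacing $(x,v)$ by $(p,v')$ changes the other terms by at most $K_dh^2$. Also $|\nu^j_{p,v'}(f\circ\pi-f)|\le K_dh^2$. So (4.2) and Lemma 4.1(b) give
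$$\big||(F\circ\gamma)'|-1\big|\le2\varepsilon,\qquad|(F\circ\gamma)''|\le1+2\varepsilon.$$
This proves (i). The normal curvature of $F$ in direction $v$ is at most $|(F\circ\gamma)''|/|(F\circ\gamma)'|^2$, which proves (ii).

For (iii), let $r=\operatorname{dist}(x,y)\le R-1$. If $r\le\varepsilon$, Taylor's formula shows that both chords have length $(1\pm C\varepsilon)r$. If $r>\varepsilon$, the test $\delta_{\pi x}-\delta_{\pi y}$ bounds the error by $\varepsilon|f(x)-f(y)|+Ch$, and $Ch\le\varepsilon\min\{r,1\}$. ∎

## 5 Uniform Approximation over the Manifold

### 5.1 A partition of unity

Let $n(D)$ be the largest number of points of $P$ in a ball of radius $D$, and put
$$\theta(D)=\frac{\log(2n(D))}D.$$
The following construction is standard.

**Lemma 5.1.** *For each $D>0$ there are probability vectors $\alpha_p$ on $P\cap B(p,D)$ such that $\|\alpha_p-\alpha_q\|_1\le8\theta(D)\operatorname{dist}(p,q)$.*

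*Proof.* Write $\theta=\theta(D)$ and set $w_p(z)=(e^{-\theta\operatorname{dist}(p,z)}-e^{-\theta D})_+$. Since $e^{-\theta D}=1/(2n(D))$, we have $\|w_p\|_1\ge1/2$.

On the union of the supports of $w_p$ and $w_q$,
$$|w_p-w_q|\le\theta\operatorname{dist}(p,q)\,(w_p+w_q+e^{-\theta D}).$$
Summing gives $\|w_p-w_q\|_1\le4\theta\operatorname{dist}(p,q)\max\{\|w_p\|_1,\|w_q\|_1\}$. Now take $\alpha_p=w_p/\|w_p\|_1$. ∎

### 5.2 Gluing the matrices

**Lemma 5.2.** *Let $D\ge R\ge2$ and $0<\delta\le\varepsilon/2$ satisfy*
$$\delta\,\theta(D)\le\frac{\eta^2}{64R^3}.\tag{5.1}$$
*If $t\ge C\delta^{-2}\big(\log n(2D)+d\log(1/\eta)\big)$, there is $G:P\to\mathbb R^t$ such that every $R$-test satisfies*
$$\big||\nu(G)|-|\nu(f)|\big|\le\varepsilon|\nu(f)|+\eta\|\nu\|_1.$$
*If $|f|\le R$ everywhere, we can also require $|G(p)|\le(1+\varepsilon)|f(p)|$ for all $p$.*

*Proof.* Put $\Lambda=4R^2/\eta$ and $W(p)=\Lambda\psi(f(p)/\Lambda)$, where $\psi$ is the feature map on the span of $f(P)$. Then $|W(p)|=\Lambda$. By (2.2), every $R$-test satisfies
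$$\big||\nu(W)|-|\nu(f)|\big|\le\tfrac14\eta\|\nu\|_1.\tag{5.2}$$

Identify the span of $W(P)$ with a Euclidean space, and join two points of $P$ when their distance is at most $2D$. Apply Theorem 1.1 with accuracy $\delta$ and
$$T_p=\{\nu(W):\nu\text{ is an }R\text{-test at }p\}.$$
With the resulting matrices, define
$$\bar A_p=\sum_z\alpha_p(z)A_z,\qquad G(p)=\bar A_pW(p).$$
Then $\|\bar A_p-A_p\|_F\le\delta$. For $q\in B(p,R)$,
$$\|\bar A_q-\bar A_p\|_F=\Big\|\sum_z(\alpha_q-\alpha_p)(z)(A_z-A_p)\Big\|_F\le8\delta\theta(D)R.$$

For a test $\nu$ at $p$, write
$$\nu(G)=\bar A_p\,\nu(W)+\sum_q\nu(\{q\})(\bar A_q-\bar A_p)W(q).$$
The first term has norm $(1\pm2\delta)|\nu(W)|$. By (5.1), the second has norm at most $\eta\|\nu\|_1/2$. Together with (5.2), this proves the estimate.

If $|f|\le R$, use $W=f$ instead and add $f(p)$ to $T_p$. The argument is unchanged, and it gives $|G(p)|\le(1+2\delta)|f(p)|$. ∎

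### 5.3 Final result: proof of Theorem 1.2

Take $D=R=L+1$. By Lemma 2.2(c),
$$\log n(2D)\le Cd\big(L+\log(1/\eta)\big).$$
Since $1/\eta\le(d/\varepsilon)^C$, condition (5.1) holds for some $\delta\le\varepsilon/2$ with $1/\delta\le(dL/\varepsilon)^C$. Lemma 5.2 gives an $R$-faithful map $G$ in dimension $(dL/\varepsilon)^C$, and Lemma 4.2 gives $F$.

If $f(\mathcal M)$ lies in a ball of radius $r\le L$, centre that ball at the origin and use the last part of Lemma 5.2. Each $F(x)$ is an average of values of $G$, so $|F(x)|\le(1+\varepsilon)r$. ∎

## 6 Preserving the Reach

Now let $\mathcal M\subset\mathbb R^N$ have reach at least $1$ and growth exponent $\rho$. A ball of radius $D\ge2$ is covered by at most $D^\rho$ unit balls. So Lemma 2.2(c) gives
$$n(D)\le D^\rho(C/\eta)^d\le D^{2\rho}\qquad(D\ge C/\eta).\tag{6.1}$$

### 6.1 Separating distant points

**Lemma 6.1.** *For $R\ge2$ there are a radius $R_1$ with $R\le R_1\le(\rho R/\eta)^C$ and a map $H:P\to\mathbb R^k$, $k=\lceil400\rho\rceil$, such that*
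$$|H(p)-H(q)|\le\eta\ \text{ if }\operatorname{dist}(p,q)\le R,\qquad|H(p)-H(q)|\ge3\ \text{ if }\operatorname{dist}(p,q)>R_1.$$

*Proof.* Put $s_1=C\rho R/\eta$ with $C$ large. Set
$$s_{j+1}=s_j^4,\qquad D_j=s_j^{10},\qquad R_1=2D_1.$$
Use finitely many scales, enough to exceed the diameter of $P$. Let $\alpha^j_p$ be given by Lemma 5.1 at radius $D_j$, and set
$$X_j(p)=\sum_z\sqrt{\alpha^j_p(z)}\;\zeta_{j,z},\qquad H_j=s_j^2X_j,$$
with independent $\zeta_{j,z}\sim\mathcal N(0,I_k/k)$.

We fix these variables from the largest scale down. At scale $j$, write $s=s_j$ and $H_{\ge j}=\sum_{i\ge j}H_i$. For every $p$ we require:

1. $|X_j(p)|\le s$;
2. $|X_j(p)-X_j(q)|\le s^{-3}$ if $\operatorname{dist}(p,q)\le R$;
3. $|H_{\ge j}(p)-H_{\ge j}(q)|\ge s$ if $2D_j<\operatorname{dist}(p,q)\le2D_{j+1}$.

By (2.1), each single requirement fails with probability at most $(C/s)^k\le s^{-200\rho}$. For the second, (6.1) gives
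$$\Big\|\sqrt{\alpha^j_p}-\sqrt{\alpha^j_q}\Big\|_2^2\le\|\alpha^j_p-\alpha^j_q\|_1\le8\theta(D_j)R\le s^{-8}.$$
For the third, the larger scales are already fixed, and $X_j(p)$ and $X_j(q)$ are independent.

Group the failures at $p$ into one event. It has probability at most $3n(2D_{j+1})s^{-200\rho}$, and it involves only variables within distance $3D_{j+1}$ of $p$. Since $n(6D_{j+1})\le s^{82\rho}$, the local lemma lets us meet all the requirements.

Let $H=\sum_jH_j$. For a pair within distance $R$, the values of $H$ differ by at most $\sum_j1/s_j\le\eta$. A pair beyond $R_1$ falls under requirement 3 at some scale $j$. Its values then differ by at least $s_j-\sum_{i<j}2s_i^3\ge s_j/2\ge3$. ∎

### 6.2 Proof of Theorem 1.3

**(a)** Apply Lemma 6.1 with $R=L+1$. Then apply Lemma 5.2 with $R_1$ in place of $R$, with $\delta=\varepsilon/2$, and with $D=(\rho R_1/\eta)^C$. Condition (5.1) holds by (6.1). The combined map $(G,H)$ has dimension
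$$O(\varepsilon^{-2}\rho\log D)=O\big(\varepsilon^{-2}\rho\log(\rho L/\varepsilon)\big).$$

Every $R$-test has $|\nu(H)|\le\eta\|\nu\|_1$, so $(G,H)$ is $R$-faithful. Lemma 4.2 gives a map $F$ satisfying (i)–(iii). Using $G$ for net pairs within $R_1$ and $H$ for the others, we also get
$$|F(x)-F(y)|\ge\min\{3,(1-\varepsilon)|x-y|\}-Ch\qquad(x,y\in\mathcal M).\tag{6.2}$$

Choose $r=1-C_1\varepsilon$, with $C_1\ge3$ large enough that $\operatorname{curv}(F)\le1/r$. Suppose that $x$ and $y$ are at distance at least $\pi r$ in the metric induced by $F$. Their original geodesic distance is then at least $\pi(1-C\varepsilon)$. By (2.3), for small $\varepsilon$,
$$|x-y|\ge2\cos(\pi C\varepsilon/2)\ge2-\varepsilon.$$
Now (6.2) gives $|F(x)-F(y)|\ge2-4\varepsilon\ge2r$. By Lemma 2.1, $F$ is an embedding of reach at least $r$.

**(b)** By (2.3), points at geodesic distance at least $1$ have images at least $\sin(1/2)>0.4$ apart. A geodesic ball of radius $R\ge2$ maps into a Euclidean ball of radius $2R$. It therefore contains at most $(1+10R)^t\le R^{5t}$ such points. Since also $t\ge d$, we get $\rho\le5t$.

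**(c)** We adapt the expander example of [KL07]. Fix a surface $\Sigma\subset\mathbb R^3$ of genus two. Its fundamental group maps onto the free group of rank two. So a family of 4-regular Schreier expanders gives connected $n$-sheeted covers $\mathcal M_n\to\Sigma$. The fibre over a base point is the vertex set, and adjacent vertices are joined by curves of bounded length.

Cover $\Sigma$ by finitely many discs $U_i$. Choose smooth functions $\chi_i$, compactly supported in $U_i$, such that at every point some $\chi_i$ equals $1$. Map $\mathcal M_n$ to Euclidean space using its projection to $\Sigma$ and, for each lift of each $U_i$, one coordinate equal to the lift of $\chi_i$.

Locally this map does not depend on $n$, so its curvature is uniformly bounded. Points on different sheets are separated by one of the added coordinates, so all chords have length at least $c\min\{\operatorname{dist},1\}$. By Lemma 2.1, the reach is at least a constant $\tau_0>0$. Decrease $\tau_0$ if necessary so that the fibre is $\tau_0$-separated.

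A ball of radius $R\tau_0$ holds at most $\min\{e^{CR},Cn\}$ points that are $\tau_0$-separated, and the diameter is $O(\log n)$. Hence $\rho=\Theta(\log n/\log\log n)$.

Let $F$ be as in (b). By the spectral gap, half of the fibre is mapped into a ball of radius $O(1)$. These images are $0.4\tau_0$-separated, so $t\ge c\log n\ge c\rho\log\rho$. ∎

## 7 Application Details

### 7.1 Proof of Corollary 1.5

In each case we work in the finite-dimensional span of the vectors involved.

**(a)** Apply Theorem 1.1 with accuracy $\delta=\varepsilon/3$ and $T_x=\{u_x\}\cup\{u_x\pm u_y:xy\in E\}$. Put $v_x=A_xu_x$. For an edge $xy$, polarization shows that $\langle A_xu_x,A_xu_y\rangle$ is within $\delta$ of $\langle u_x,u_y\rangle$. Replacing $A_xu_y$ by $A_yu_y$ changes it by at most $2\delta$. The case $x=y$ is immediate.

**(b)** Put $\Lambda=\Phi/\sqrt\varepsilon$ and $W_x=\Lambda\psi(u_x/\Lambda)$. This multiplies squared edge lengths by factors in $[1-\varepsilon/4,1]$. Apply Theorem 1.1 with accuracy $\delta=\varepsilon/(4\Lambda)$ and $T_x=\{W_x-W_y:xy\in E\}$. For $v_x=A_xW_x$,
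$$v_x-v_y=A_x(W_x-W_y)+(A_x-A_y)W_y.$$
The last term has norm at most $\varepsilon/4$, and edges have length at least $1$. This proves the first bound.

If the diameter is at most $\Phi$, translate one point to the origin and use $W_x=u_x$ and $\Lambda=\Phi$. ∎

### 7.2 Proof of Corollary 1.6

Rescale so that $\sigma=1$. Then $\mathcal M$ has curvature at most $1$.

**(a)** Take a maximal $\varepsilon/4$-separated subset of $\mathcal M$, and join its points when they are within distance $L+1$. By Lemma 2.2(c), the degree satisfies $\log2\Delta\le Cd(L+\log\frac1\varepsilon)$.

Apply Corollary 1.5(a) to the vectors $\psi(p)$ with error $\varepsilon/2$, and send each point of $\mathcal M$ to the vector of a nearest net point. Since $\psi$ is 1-Lipschitz, this adds an error of at most $\varepsilon/2$.

**(b)** The map $f=\psi|_{\mathcal M}$ is an isometric immersion. Along a geodesic with unit velocity $v$ and acceleration $w$, its second derivative is $(i\langle\omega,w\rangle-\langle\omega,v\rangle^2)\psi$, which has squared norm $|w|^2+3$. So
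$$\operatorname{curv}(f)\le\sqrt{3+\tau^{-2}}\le2.$$
Apply Theorem 1.2 with this curvature bound, with $2L$ in place of $L$, and with accuracy $\varepsilon/C$. By (2.3), $\min\{\operatorname{dist}(x,y),1\}\le CD_{K_1}(x,y)$. Hence the error in (iii) is relative. ∎

### 7.3 Proof of Corollary 1.7

Gromov [Gro22] proved that $\inf_{N'}\mathcal C_{N'}(X)\le\sqrt3$. Choose an immersion in a unit ball whose curvature $\kappa<2$ is within $\varepsilon/2$ of the infimum.

Apply Theorem 1.2 with $\tau=1/\kappa$, $L=2$ and accuracy $\varepsilon/10$, and shrink the image back into the unit ball. Its curvature is at most $(1+\varepsilon/10)^2\kappa<\kappa+\varepsilon/2$. A smooth approximation in the $C^2$ topology completes the proof. ∎
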